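# The Price of a Nongradient Perturbation in Proximal-Type Methods for the Generalized Variational Inequality in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Ceng, Mastroeni, and Yao (2007) proved that a hybrid proximal method still converges when its subproblem is perturbed by a monotone operator $A$ that is uniformly continuous on bounded sets. We determine the cost of this perturbation in an infinite-dimensional separable Hilbert space, for maximal monotone operators with domain in a ball of radius $R$ and proximal parameters at most $1$. In the worst case over all $A$ with concave modulus of continuity $\omega$, the number of subproblems needed to reach a small dual gap $\varepsilon$ has exact order $R^2(\sqrt\varepsilon+\omega(\sqrt\varepsilon))^2/\varepsilon^2$. The lower bound holds for every method based on these subproblems, including randomized methods that know $A$. In particular, for each $\nu\in(0,1)$ a single $\nu$-Hölder operator forces order $\varepsilon^{-(2-\nu)}$ subproblems, whereas $O(\varepsilon^{-1})$ suffice for every Hölder gradient. We also find the worst-case order of the residual of the original algorithm, with exact steps and Hölder perturbations.

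## 1. Introduction

This paper concerns the efficiency of proximal-type methods whose regularizing operator need not be a gradient. Let $E$ be a real separable Hilbert space, $T:E\to2^E$ a maximal monotone operator, and $\Omega\subset E$ a closed convex set. The problem GVI$(T,\Omega)$ asks for $x^*\in\Omega$ and $u^*\in Tx^*$ with

$$\langle u^*,x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{1.1}$$

In 2007, Ceng, Mastroeni, and Yao [1] extended the methods of Solodov and Svaiter [2] and of Kamimura and Takahashi [3]. In a Hilbert space, with $P$ denoting the metric projection, their scheme reads as follows.

*Algorithm 1.1* (CMY). Given $x_0\in E$, a monotone $A:E\to E$, and closed convex sets $\Omega_n\supset\Omega$, iterate

$$\begin{gathered}
v_n\in Ty_n,\qquad \langle r_nv_n+(y_n+Ay_n)-(x_n+Ax_n)+e_n,\ y-y_n\rangle\ge-r_n\varepsilon_n\quad\forall y\in\Omega_n,\\
H_n=\{z\in\Omega_n:\langle v_n,z-y_n\rangle\le0\},\qquad W_n=\{z\in\Omega_n:\langle x_0-x_n,z-x_n\rangle\le0\},\\
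x_{n+1}=P_{H_n\cap W_n}x_0 .
\end{gathered}\tag{1.2}$$

Their strong convergence theorem [1, Theorem 3.5] assumes, among other things, that $D(T)\subset\Omega$ and that $\{r_n\}$ is bounded. The only regularity it requires of $A$ is uniform continuity on bounded sets. It gives no rate.

Subproblems of this kind are now called warped resolvents. Their convergence theory was developed by Bùi and Combettes [4], Giselsson [5], and Marcavillaca and Roldán [6]; see also [7] for nongradient analogues of mirror maps. When $A$ is a gradient, the subproblem is a Bregman proximal step, and the rate $O(1/N)$ is classical [8, 9]. Gu and Yang [10] found the exact constant for the relaxed proximal point method with a symmetric matrix.

Lower bounds for general methods are known for the ordinary resolvent [11, 12]. The work closest in spirit to ours is that of Dragomir et al. [13], where an unfavorable convex kernel prevents Bregman gradient methods from being faster than $1/N$. We know of no earlier lower bound showing that the rate $1/N$ of the implicit step can itself be lost.

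We show that it can be lost, and by how much. First, we give a variant of Algorithm 1.1 and prove that its worst-case cost is optimal, up to an absolute constant, for every modulus of continuity of $A$ (Theorem 3.8). For infinite-dimensional $E$, a prescribed bound on $D(T)$, parameters $r_n\le1$, and $0<\nu<1$, the number of subproblems needed to reach a small dual gap $\varepsilon$ is as follows.

| Monotone perturbation $A$ | Worst-case cost of the best method | Reference |
|---|---|---|
| gradient, bounded on bounded sets | $O(\varepsilon^{-1})$ | classical; Proposition 2.4 |
| $\langle Ax-Ay,x-y\rangle\ge\Vert Ax-Ay\Vert^{1+1/\nu}$ | $\Theta(\varepsilon^{-2/(1+\nu)})$ | Theorem 3.10 |
| $\nu$-Hölder | $\Theta(\varepsilon^{-(2-\nu)})$ | Theorem 3.9(a) |
| uniformly continuous on bounded sets, as in [1] | $o(\varepsilon^{-2})$ for each $A$, and no better in general | Theorem 3.9(b) |

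Second, we examine Algorithm 1.1 itself, with exact steps and $\nu$-Hölder $A$ (Theorem 4.1). In dimension at least three, its worst-case cost of reaching $\|v_n\|<\delta$ has exact order $\delta^{-(4/\nu-2)}$. For the dual gap it can need at least order $\varepsilon^{-(4-2\nu)}$ steps, the square of the optimal cost.

The upper bound uses the deep cuts of level methods [14]. The hard operators $T$ are skew-symmetric modifications of the maximum function of Nemirovsky and Yudin [15], whose technique of revealing one coordinate at a time we follow. The main new ingredient is the construction of $A$ on a tree in Lemmas 3.3 and 3.4.

We write $D(T)$ and $G(T)$ for the domain and graph of $T$, $N_C$ for the normal cone to $C$, and $B_R=\{x:\|x\|\le R\}$. A map $F$ is *firmly nonexpansive* if $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2$ for all $x,y$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We put

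$$\kappa(s)=s+\omega(s),\tag{1.3}$$

and denote by $\mathcal A(\omega)$ the set of monotone $A:E\to E$ with $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in E$.

## 2. Preliminaries

We use the following standard facts about operators on a Hilbert space.

**Proposition 2.1** (see [16, Chapter II] and [17]).

(a) *If $B$ is maximal monotone, then $(I+B)^{-1}$ is everywhere defined and firmly nonexpansive. If also $D(B)$ is bounded, then $B$ has a zero.*

(b) *A continuous, everywhere defined monotone map is maximal monotone. So is the sum of two maximal monotone operators, one of which is everywhere defined.*

(c) *A monotone operator with nonempty domain contained in a closed convex set $C$ has a maximal monotone extension with domain contained in $C$.*

Fix $R>0$, and let $\mathcal M_R$ be the class of maximal monotone $T$ with $D(T)\subset B_R$. If $D(T)\subset\Omega$, maximality gives $T+N_\Omega=T$, so the solutions of (1.1) are the zeros of $T$. Accuracy is measured by the *dual gap*

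$$\Gamma_T(x)=\sup\{\langle u,x-z\rangle:(z,u)\in G(T)\},\tag{2.1}$$

which is nonnegative and vanishes exactly at those zeros.

*Definition 2.2.* Let $A:E\to E$ be continuous and monotone. In one *step*, a method names $x\in E$ and $r\in(0,1]$, and receives the pair $(y,v)$ determined by

$$v\in Ty,\qquad rv+y+Ay=x+Ax.\tag{2.2}$$

After $N$ steps it outputs a point $\hat x\in E$. The queries and the output are arbitrary measurable functions of the previous answers and of a random seed, and may depend on $A$, $R$, and $\varepsilon$. We denote by $\mathcal N_A(\varepsilon)$ the least $N$ for which some method achieves $\Gamma_T(\hat x)\le\varepsilon$ with probability at least $1/2$ for every $T\in\mathcal M_R$.

*Remark 2.3.* By Proposition 2.1, the pair in (2.2) exists, is unique, and depends continuously on $(x,r)$. It satisfies the first line of (1.2) with $e_n=0$, for any $\Omega_n$ and any $\varepsilon_n\ge0$. Hence lower bounds on $\mathcal N_A$ also apply to the inexact subproblems of [1]. Any other upper bound on $r$ reduces to $r\le1$ by rescaling $T$.

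The classical estimate for gradients is included for comparison.

**Proposition 2.4** (cf. [8, 9]). *If $A=\nabla h$, with $h$ convex and continuously differentiable, and $\|Ax-A0\|\le L$ on $B_R$, then $\mathcal N_A(\varepsilon)\le\lceil R(R+L)/\varepsilon\rceil$.*

*Proof.* Let $\phi$ be the Bregman distance of $h+\frac12\|\cdot\|^2$. Take $x_0=0$, $r_n=1$, and $x_{n+1}=y_n$. The three-point identity gives $\langle v_n,y_n-z\rangle\le\phi(z,x_n)-\phi(z,x_{n+1})$. Also $\phi(z,0)\le R(R+L)$ on $B_R$. By the monotonicity of $T$, the mean of $y_0,\dots,y_{N-1}$ has gap at most $R(R+L)/N$. □

## 3. An optimal proximal-type method and its complexity

We first modify Algorithm 1.1 by making its cut deeper.

*Algorithm 3.1.* Fix $\varepsilon>0$ and put $x_0=0$. For $n=0,1,\dots$, compute

$$\begin{gathered}
v_n\in Ty_n,\qquad v_n+(y_n+Ay_n)-(x_n+Ax_n)+e_n=0,\qquad\|e_n\|\le\sqrt\varepsilon,\\
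H_n=\{z:\langle v_n,z-y_n\rangle\le-\varepsilon\},\qquad W_n=\{z:\langle x_0-x_n,z-x_n\rangle\le0\}.
\end{gathered}\tag{3.1}$$

If $H_n\cap W_n$ meets $B_R$, put $x_{n+1}=P_{H_n\cap W_n}x_0$. Otherwise stop and output $\hat x=\sum_{k\le n}\lambda_ky_k$, where $\lambda$ is a probability vector with

$$\sum_{k\le n}\lambda_k\langle v_k,y_k\rangle+R\,\Big\|\sum_{k\le n}\lambda_kv_k\Big\|\le\varepsilon.\tag{3.2}$$

The algorithm does not need to know a modulus of $A$.

**Proposition 3.2.** *Let $T\in\mathcal M_R$, and let $A$ be continuous and monotone, with modulus $\omega$ on $B_R$. Then Algorithm 3.1 is well defined and stops after at most $1+16R^2\kappa(\sqrt\varepsilon)^2/\varepsilon^2$ steps. Its output satisfies $\Gamma_T(\hat x)\le\varepsilon$.*

*Proof.* All $x_n$ and $y_n$ lie in $B_R$. Suppose that the algorithm does not stop at step $n$, and put $t=\sqrt\varepsilon$ and $s=\|x_n-y_n\|$. Since $x_{n+1}\in H_n$,

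$$\|v_n\|\,\|x_{n+1}-x_n\|\ge\varepsilon+\langle v_n,x_n-y_n\rangle\ge t^2+s^2-ts\ge\tfrac12(t^2+s^2).\tag{3.3}$$

By concavity,

$$\|v_n\|\le\kappa(s)+t\le2\kappa(t)\max\{1,s/t\}\le2\kappa(t)(t^2+s^2)/t^2.$$

Thus $\|x_{n+1}-x_n\|\ge t^2/(4\kappa(t))$. Since $x_{n+1}\in W_n$,

$$\|x_{n+1}\|^2\ge\|x_n\|^2+\|x_{n+1}-x_n\|^2,\tag{3.4}$$

and the bound on the number of steps follows.

The projection inequality gives $H_k\cap W_k\subset W_{k+1}$, and $W_0=E$. Hence at the last step $H_0\cap\dots\cap H_n$ misses $B_R$. The convex set $\{(\langle v_k,y_k-z\rangle)_{k\le n}:z\in B_R\}$ is therefore disjoint from $[\varepsilon,\infty)^{n+1}$. Separating these sets gives a probability vector $\lambda$ with $\sum_k\lambda_k\langle v_k,y_k-z\rangle\le\varepsilon$ on $B_R$, which is (3.2). For $(z,u)\in G(T)$, monotonicity bounds $\langle u,\hat x-z\rangle$ by this sum. □

We turn to the lower bound. At scale $t$, an operator with modulus $\omega$ can rotate with speed $M\approx\omega(t)/t$, which reduces the effective proximal parameter to about $M^{-2}$. The difficulty is to sustain this over distances of order $R$, although $A$ is to vary by only $\omega(t)$. We build a map that resists motion in the newest coordinate and releases the older ones.

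Let $\mathbb T$ be the tree of finite nonempty sequences of positive integers, and let $X=\ell_2(\mathbb T)$. For a node $\sigma$ of length $n$, let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors indexed by its initial segments, in order, and let $V_\sigma$ be their span. When the node is understood, we write $x_k=\langle x,\mathbf e_k\rangle$ for $x\in X$. Put

$$C=\{f\in X:f\ge0,\ \|f\|\le6\}.$$

**Lemma 3.3.** *For each $\beta\in(0,1]$ there is a firmly nonexpansive $F_\beta:X\to C$ with $F_\beta0=0$ and $F_\beta(V_\sigma)\subset V_\sigma$ for all $\sigma$, having the following property. If $\sigma$ has length $n$, and $a,c\in V_\sigma$ satisfy $\max_ka_k\le6\beta$ and $\|c\|\le2$, then $f=F_\beta(a+c)$ satisfies*

$$a_n+c_n\le(1+\beta)f_n.\tag{3.5}$$

*Proof.* Define the linear map $L_\sigma$ on $V_\sigma$ by $(L_\sigma f)_k=\sum_{j\ge k}f_j$. We use the elementary inequality

$$2\sum_{k=i}^{j}p_k(p_k-p_{k+1})\ge p_i^2-p_{j+1}^2 .\tag{3.6}$$

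Applied to the tail sums of $f\in V_\sigma$, it gives $2\langle L_\sigma f,f\rangle\ge(\sum_kf_k)^2$. In particular, $L_\sigma$ is monotone.

Next let $f\in C\cap V_\sigma$ and $f'\in C\cap V_{\sigma'}$, where the longest common initial segment of $\sigma$ and $\sigma'$ has length $j\ge0$. Let $s_k,s'_k\ge0$ be their tail sums along their respective branches, extended by zero. Applying (3.6) on the common segment and on each of the two remaining segments, we obtain

$$2\langle L_\sigma f-L_{\sigma'}f',f-f'\rangle\ge(s_1-s_1')^2-(s_{j+1}-s'_{j+1})^2+s_{j+1}^2+(s'_{j+1})^2\ge0.\tag{3.7}$$

Let $Z_\sigma=\beta L_\sigma+N_{C\cap V_\sigma}$, with the normal cone taken in $V_\sigma$. This operator is maximal monotone in $V_\sigma$. The orthogonal projection onto $V_\sigma$ maps $C$ into $C\cap V_\sigma$, so these normal vectors are also normal to $C$ in $X$. Together with (3.7), this shows that the union of the graphs of all the $Z_\sigma$ is monotone in $X$.

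Let $Z$ be a maximal monotone extension of this union with $D(Z)\subset C$, and put $F_\beta=(I+Z)^{-1}$. On $V_\sigma$ it coincides with $(I+Z_\sigma)^{-1}$. Thus $F_\beta(V_\sigma)\subset V_\sigma$ and $F_\beta0=0$.

For $a,c,f$ as in the statement, write $a+c=f+\beta L_\sigma f+p$ with $p\in N_{C\cap V_\sigma}(f)$, and put $s=\sum_kf_k$. Since $\langle p,f\rangle\ge0$,

$$\|f\|^2+\tfrac\beta2s^2\le6\beta s+2\|f\|\le\tfrac\beta2s^2+18+2\|f\|.$$

Hence $\|f\|<6$. The coordinate $f_n$ can therefore be increased within $C$, so $p_n\le0$. As $(L_\sigma f)_n=f_n$, this gives (3.5). □

We need two cutoff functions, which can be defined on any Hilbert space. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$, and put $\pi(c)=\chi(\|c\|)c$. Let $k_0$ be an absolute constant bounding $\|D\pi\|^2+2\|D\pi\|+6\|D^2\pi\|$.

Fix also a smooth nondecreasing $\gamma$ on $[0,\infty)$, constant on $[5,\infty)$, such that

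$$\gamma(s)=s\text{ on }[0,2],\qquad\gamma'\ge1\text{ on }[0,3],\qquad\gamma(3)\ge4k_0,\qquad\gamma'\ge k_0\text{ on }[3,4].$$

Put $\psi(c)=\int_0^{\|c\|}\gamma(s)\,ds$. The radial and tangential eigenvalues of $D^2\psi(c)$ are $\gamma'(\|c\|)$ and $\gamma(\|c\|)/\|c\|$. Thus $\psi$ is convex, $\nabla\psi$ is bounded and Lipschitz, and

$$D^2\psi(c)\succeq I\quad(\|c\|\le3),\qquad D^2\psi(c)\succeq k_0I\quad(3\le\|c\|\le4).\tag{3.8}$$

**Lemma 3.4.** *For $M\ge1$, define $A_M$ on $X\times X$ by*

$$A_M(a,c)=M\big(f,\ \nabla\psi(c)-D\pi(c)^*f\big),\qquad f=F_{1/M}(a+\pi(c)).\tag{3.9}$$

*Then $A_M$ is monotone, $A_M0=0$, and, with an absolute constant $C_0$,*

$$\|A_My-A_My'\|\le C_0M\min\{\|y-y'\|,1\}.\tag{3.10}$$

*If $\|c\|\le2$, then $A_M(a,c)=M(f,c-f)$ with $f=F_{1/M}(a+c)$.*

*Proof.* The maps $F_{1/M}$, $\pi$, $D\pi$, and $\nabla\psi$ are bounded and Lipschitz with absolute constants, which gives (3.10). Of the other assertions, only monotonicity is not immediate.

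Let $\Phi(f,c)=\frac12\|f\|^2-\langle f,\pi(c)\rangle+\psi(c)$. Its second derivative in the direction $(h,k)$ is

$$\|h-D\pi(c)k\|^2-\|D\pi(c)k\|^2-\langle f,D^2\pi(c)(k,k)\rangle+D^2\psi(c)(k,k).$$

For $\|f\|\le6$ this is nonnegative, by (3.8) and because $\pi(c)=c$ for $\|c\|\le3$ and $\pi(c)=0$ for $\|c\|\ge4$. So $\Phi$ is convex on $C\times X$.

Let $\Delta$ denote differences between two points. Firm nonexpansiveness gives

$$\langle\Delta f,\Delta a\rangle\ge\langle\Delta f,\Delta f-\Delta\pi\rangle=\langle\Delta\nabla_f\Phi,\Delta f\rangle.$$

Consequently

$$M^{-1}\langle\Delta A_M,(\Delta a,\Delta c)\rangle\ge\langle\Delta\nabla_f\Phi,\Delta f\rangle+\langle\Delta\nabla_c\Phi,\Delta c\rangle\ge0.\qquad\square$$

For the rest of this section, $E$ is infinite-dimensional, and $X\times X$ is identified with a closed subspace of $E$. We call $(A,M)$ a *model pair* if $A:E\to E$ is continuous and monotone, $M\ge1$, and one of the following holds on $X\times X$:

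(A1) $A=A_M$;

(A2) $A(a,c)=(MF_1(Ma),0)$;

(A3) $A=0$ and $M=1$.

We now define the hard operators. Fix $M\ge1$ and $\eta\in(0,1]$, and let $\sigma$ have length $n$. For $y\in E$, with projection $(a,c)$ onto $X\times X$, put

$$\ell_0(y)=\tfrac12\|c\|^2,\qquad\ell_k(y)=6-Ma_k\quad(1\le k\le n).$$

Let $\Pi_\sigma(y)$ be the set of probability vectors $(\mu_0,\dots,\mu_n)$ such that

$$\ell_k(y)-4\sum_{j<k}\mu_j+4\sum_{j>k}\mu_j\le\sum_j\mu_j\ell_j(y)\qquad(0\le k\le n).\tag{3.11}$$

Define

$$\begin{gathered}
U_\sigma y=\Big\{\sum_k\mu_k\nabla\ell_k(y):\mu\in\Pi_\sigma(y)\Big\},\qquad q_\sigma=\eta\sum_{k=1}^n\big((M+1)\mathbf e_k,\mathbf e_k\big),\\
D_\sigma=\{(a,c)\in V_\sigma\times V_\sigma:0\le a_k\le6/M,\ c_k\ge0\text{ for all }k,\ \|c\|\le2\},\\
T_\sigma y=U_\sigma y+q_\sigma+\eta y+N_{D_\sigma}(y).
\end{gathered}\tag{3.12}$$

**Lemma 3.5.** *The operator $T_\sigma$ is maximal monotone, has compact domain $D_\sigma$, and has a zero. It is paramonotone and pseudomonotone in the sense of* [1, Definitions 2.1 and 2.4].

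*Proof.* Put $S_{kj}=4\operatorname{sign}(k-j)$. Then (3.11) says that $Q\mu\le0$ for the skew-symmetric matrix $Q_{kj}=\ell_k(y)-\ell_j(y)-S_{kj}$. A symmetric zero-sum game has value zero, so $\Pi_\sigma(y)$ is nonempty. It is compact and convex, and $\Pi_\sigma$ has closed graph.

Let $g\in U_\sigma y$ and $g'\in U_\sigma y'$ correspond to $\mu$ and $\mu'$. The convexity of the $\ell_k$, followed by (3.11), gives

$$\langle g-g',y-y'\rangle\ge\sum_k(\mu_k-\mu'_k)\big(\ell_k(y)-\ell_k(y')\big)\ge-\mu'^{\top}S\mu-\mu^{\top}S\mu'=0.$$

Suppose that $(y,u)$ is monotonically related to $G(U_\sigma)$. Testing at $y+sh$ and letting $s\downarrow0$, we find for each $h\in E$ some $g\in U_\sigma y$ with $\langle g-u,h\rangle\ge0$. By separation, $u\in U_\sigma y$. Thus $U_\sigma$ is maximal monotone, and Proposition 2.1 gives the first assertion.

The operator $T_\sigma$ is strictly monotone, hence paramonotone. Finally, let $(y_i,u_i)\in G(T_\sigma)$ with $y_i\rightharpoonup y$, and let $z\in D_\sigma$. Then $y_i\to y$ by compactness. The normal part of $u_i$ contributes nonnegatively to $\langle u_i,y_i-z\rangle$. Along a subsequence realizing the lower limit of this quantity, the remaining part of $u_i$ has a cluster point $u\in T_\sigma y$. So $\langle u,y-z\rangle\le\liminf_i\langle u_i,y_i-z\rangle$, which proves pseudomonotonicity. □

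The next lemma says that a step uncovers at most one new node of a branch.

**Lemma 3.6.** *Let $(A,M)$ be a model pair. Let $\sigma$, of length $n$, be an initial segment of $\tau$, of length $m$. Let $x\in E$ and $r\in(0,1]$. Suppose that the projection $(b',b'')$ of $x+Ax$ onto $X\times X$ satisfies*

$$|b'_k|\le r\eta,\quad|b''_k|\le r\eta\qquad(n\le k\le m),\tag{3.13}$$

*with coordinates taken along $\tau$. Then (2.2) has the same solution for $T_\sigma$ and for $T_\tau$.*

*Proof.* Let $(y,v)$ be the solution for $T_\sigma$. Write $y=(a,c)\in D_\sigma$ and

$$v=g+q_\sigma+\eta y+p,\qquad g=\Big(-M\sum_{k=1}^n\mu_k\mathbf e_k,\ \mu_0c\Big),$$

where $\mu\in\Pi_\sigma(y)$ and $p\in N_{D_\sigma}(y)$. Let $(p',p'')$ be the projection of $p$ onto $X\times X$. In all three cases $Ay\in V_\sigma\times V_\sigma$, and its first component has the form $Mf$ with $f\ge0$.

Firstly, we claim that $w:=\sum_j\mu_j\ell_j(y)\ge2$. Suppose that $w<2$. Then (3.11) with $k=0$ gives $\|c\|<2$. We will deduce

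$$Ma_n\le4\mu_n.\tag{3.14}$$

We may assume $a_n>0$, so that $p'_n\ge0$. The component of (2.2) along $(\mathbf e_n,0)$ is

$$b'_n=(1+r\eta)a_n+Mf_n-rM\mu_n+r\eta(M+1)+rp'_n .$$

With (3.13), it yields

$$a_n+M(f_n+r\eta)\le M\mu_n.\tag{3.15}$$

In case (A3), this implies (3.14) directly. In case (A2), Lemma 3.3 with $\beta=1$ gives $Ma_n\le2f_n\le2\mu_n$.

In case (A1), the component of (2.2) along $(0,\mathbf e_n)$ is

$$M(f_n-c_n)=(1+r\mu_0+r\eta)c_n+(r\eta-b''_n)+rp''_n.\tag{3.16}$$

Since $\|c\|<2$, we have $p''_n\le0$, with equality if $c_n>0$. If $c_n>0$, then (3.16) gives $c_n\le f_n$; this also holds if $c_n=0$. Using (3.16) again, we get $M(f_n-c_n)\le3f_n+2r\eta$. Now (3.5) and (3.15) give

$$Ma_n\le M(f_n-c_n)+f_n\le4(f_n+r\eta)\le4\mu_n.$$

Thus (3.14) holds in every case. But then (3.11) with $k=n$ gives $w\ge6-4\mu_n-4(1-\mu_n)=2$. This contradiction proves the claim.

Secondly, we show that $v\in T_\tau y$. Extend $\mu$ by zeros. For $n<k\le m$, the left side of (3.11) equals $2\le w$, so $g\in U_\tau y$. It remains to check that $\tilde p=p+q_\sigma-q_\tau$ lies in $N_{D_\tau}(y)$.

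Any $z\in D_\tau$ has the form $z^1+z^2$, where $z^1\in D_\sigma$ and $z^2\ge0$ is supported on the coordinates $n<k\le m$. On these coordinates $y$, $Ay$, $g$, and $q_\sigma$ vanish. There, $\tilde p$ agrees with $(x+Ax)/r-q_\tau$, which is nonpositive by (3.13). Hence

$$\langle\tilde p,z-y\rangle=\langle p,z^1-y\rangle+\langle\tilde p,z^2\rangle\le0.\qquad\square$$

**Proposition 3.7.** *Let $0<t\le R/\sqrt{72}$. If the operator $z\mapsto t^{-1}A(tz)$ forms a model pair with $M$, then*

$$\mathcal N_A(t^2)\ge\frac{M^2R^2}{144\,t^2}.\tag{3.17}$$

*Proof.* Replacing $A$ and $T$ by $t^{-1}A(t\,\cdot)$ and $t^{-1}T(t\,\cdot)$ preserves the form of (2.2), divides $R$ by $t$, and divides gaps by $t^2$. So we may assume $t=1$. Put

$$m=\lfloor M^2R^2/72\rfloor\ge1,\qquad\eta=1/(100m).$$

If $\tau$ has length at most $m$, the points of $D_\tau$ have squared norm at most $36m/M^2+4\le R^2$. Hence $T_\tau\in\mathcal M_R$.

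Let $P_\sigma$ be the orthogonal projection of $E$ onto the coordinates of $X\times X$ indexed by $\sigma$ and its descendants. As $\sigma$ runs through the children of a given node, these projections have mutually orthogonal ranges. Thus $P_\sigma b\to0$ for every $b\in E$. For a random vector $b$, the convergence therefore holds in probability.

Fix a method with $m-1$ steps. We construct a fictitious run together with nonrandom nodes $\sigma_1,\dots,\sigma_m$, starting from the empty sequence $\sigma_0$. Once the first $n-1$ answers have been defined, the $n$th query $(x,r)$ is a well-defined random element. Choose a child $\sigma_n$ of $\sigma_{n-1}$ such that

$$\Pr\{\|P_{\sigma_n}(x+Ax)\|>r\eta\}\le1/(4m),$$

and answer this query using $T_{\sigma_n}$. When the output $\hat x$ has been defined, choose a child $\tau=\sigma_m$ of $\sigma_{m-1}$ such that

$$\Pr\{M\|P_\tau\hat x\|>1/2\}\le1/(4m).$$

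With probability at least $3/4$, none of these $m$ events occurs. In that case Lemma 3.6 and induction show that the fictitious run is the actual run of the method on $T_\tau$. We claim that then $\Gamma_{T_\tau}(\hat x)>1$.

If $\hat x\notin D_\tau$, the normal cone at $P_{D_\tau}\hat x$ makes the gap infinite. Suppose that $\hat x=(\hat a,\hat c)\in D_\tau$, and put

$$z=\Big(\frac6M\sum_{k<m}\mathbf e_k+\frac2M\mathbf e_m,\ 0\Big).$$

Then $\ell_k(z)=0$ for $k<m$ and $\ell_m(z)=4$, so the unit mass at $m$ satisfies (3.11). Hence $u=(-M\mathbf e_m,0)+q_\tau+\eta z\in T_\tau z$. Since $\hat x$, $z$, and $q_\tau$ have nonnegative coordinates,

$$\langle u,\hat x-z\rangle\ge2-M\hat a_m-\langle q_\tau+\eta z,z\rangle\ge2-\tfrac12-48\eta m>1.$$

So the method fails on $T_\tau$ with probability at least $3/4$. Therefore $\mathcal N_A(1)\ge m\ge M^2R^2/144$. □

We can now prove the main theorem.

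**Theorem 3.8.** *Let $E$ be infinite-dimensional. There is an absolute constant $c_0>0$ such that, for every modulus $\omega$ and every $0<\varepsilon\le R^2/72$,*

$$c_0\,\frac{R^2\kappa(\sqrt\varepsilon)^2}{\varepsilon^2}\ \le\ \sup_{A\in\mathcal A(\omega)}\mathcal N_A(\varepsilon)\ \le\ 17\,\frac{R^2\kappa(\sqrt\varepsilon)^2}{\varepsilon^2}.\tag{3.18}$$

*The lower bound remains true if $T$ is required to be paramonotone and pseudomonotone with closed domain, as in* [1].

*Proof.* The upper bound follows from Proposition 3.2. For the lower bound, put $t=\sqrt\varepsilon$ and

$$M=\max\Big\{1,\frac{\omega(t)}{C_0t}\Big\}\ge\frac{\kappa(t)}{(1+C_0)t}.$$

If $M=1$, take $A=0$. Otherwise identify $E$ with $X\times X$ and take $Az=tA_M(z/t)$. For $s=\|z-z'\|$, (3.10) and concavity give

$$\|Az-Az'\|\le\omega(t)\min\{s/t,1\}\le\omega(s).$$

In both cases $A\in\mathcal A(\omega)$, and Proposition 3.7 gives (3.18) with $c_0=1/(144(1+C_0)^2)$. The last assertion follows from Lemma 3.5. □

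For $\omega(s)=Ls$, the cost (3.18) has order $(1+L)^2R^2/\varepsilon$, while gradients cost at most $\lceil(1+L)R^2/\varepsilon\rceil$. For Hölder moduli the exponent of $\varepsilon$ changes. Moreover, the operator $A$ can then be chosen independently of $\varepsilon$.

**Theorem 3.9.** *Let $E$ be infinite-dimensional, and let $\varepsilon\to0$ with $R$ fixed.*

(a) *Let $0<\nu<1$. Every monotone $A$ with $\|Ax-Ay\|\le\|x-y\|^\nu$ satisfies $\mathcal N_A(\varepsilon)=O(\varepsilon^{-(2-\nu)})$. For some such $A$, we have $\mathcal N_A(\varepsilon)=\Theta(\varepsilon^{-(2-\nu)})$.*

(b) *Every monotone $A$ that is uniformly continuous on bounded sets satisfies $\mathcal N_A(\varepsilon)=o(\varepsilon^{-2})$. For every positive function $\rho$ with $\rho(\varepsilon)\to0$, there is a bounded, uniformly continuous, monotone $A$ with*

$$\limsup_{\varepsilon\to0}\frac{\mathcal N_A(\varepsilon)}{\rho(\varepsilon)\,\varepsilon^{-2}}=\infty .$$

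*Proof.* If $A$ is uniformly continuous on $B_R$, subdividing segments shows that for each $\delta>0$ there is $L_\delta\ge0$ with $\|Ax-Ay\|\le\delta+L_\delta\|x-y\|$ on $B_R$. Then $\omega(s)=\inf_\delta(\delta+L_\delta s)$ is a modulus for $A$ on $B_R$. Both upper bounds now follow from Proposition 3.2.

For the lower bounds, write $E$ as an orthogonal sum of copies of $X\times X$, and put

$$A\big((z_j)_j\big)=\big(t_jA_{M_j}(z_j/t_j)\big)_j,\qquad M_j\ge1,\quad\sum_jM_j^2t_j^2<\infty.\tag{3.19}$$

This operator is monotone. By (3.10), for $s=\|z-z'\|$,

$$\|Az-Az'\|^2\le C_0^2\sum_jM_j^2\min\{s,t_j\}^2,\tag{3.20}$$

so $A$ is bounded and uniformly continuous. Since $A_M0=0$, Proposition 3.7 applies with the $j$th copy of $X\times X$. It gives $\mathcal N_A(t_j^2)\ge M_j^2R^2/(144t_j^2)$ for all large $j$.

For (a), take $t_j=2^{-j}$ and $M_j=\theta t_j^{\nu-1}$, keeping only those $j$ for which $M_j\ge1$. Splitting (3.20) according to whether $t_j\ge s$ gives two geometric series, with total at most $C_\nu\theta^2s^{2\nu}$. Choose $\theta=C_\nu^{-1/2}$. For small $\varepsilon$, choose $j$ with $\varepsilon\le t_j^2<4\varepsilon$. Then

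$$\mathcal N_A(\varepsilon)\ge\mathcal N_A(t_j^2)\ge\theta^2R^2(4\varepsilon)^{\nu-2}/144.$$

For (b), choose $t_j\le2^{-j}$ with $\rho(t_j^2)\le8^{-j}$, and put $M_j=2^{-j}/t_j$. Then $t_j^4\mathcal N_A(t_j^2)/\rho(t_j^2)\ge2^jR^2/144$ for large $j$. □

A $\nu$-Hölder gradient of a convex function satisfies, up to a constant factor, the inequality

$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^{1+1/\nu}\qquad\forall x,y\in E\tag{3.21}$$

(see [17, Chapter 18]). Even this property does not restore the rate of Proposition 2.4.

**Theorem 3.10.** *Let $E$ be infinite-dimensional and $0<\nu<1$. As $\varepsilon\to0$ with $R$ fixed, the supremum of $\mathcal N_A(\varepsilon)$ over all $A$ satisfying (3.21) is $\Theta(\varepsilon^{-2/(1+\nu)})$.*

*Proof.* Inequality (3.21) implies that $A$ is monotone and $\nu$-Hölder. Run Algorithm 3.1 with $e_n=0$ and $\varepsilon\le1$. Put $s=\|x_n-y_n\|$, $g=\|Ax_n-Ay_n\|$, and $d=\varepsilon^{1/(1+\nu)}$. Then $\varepsilon+s^2\ge ds$ and $\varepsilon+g^{1+1/\nu}\ge dg$. Hence

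$$\varepsilon+\langle v_n,x_n-y_n\rangle\ge\varepsilon+s^2+g^{1+1/\nu}\ge\tfrac d2(s+g)\ge\tfrac d2\|v_n\|.$$

By the first inequality in (3.3) and by (3.4), the algorithm stops within $1+4R^2/d^2$ steps.

Conversely, let $t=\sqrt\varepsilon\le1/12$ and $M=(12t)^{-(1-\nu)/(1+\nu)}\ge1$. On $E=X\times X$, put $A(a,c)=(MtF_1(Ma/t),0)$. For $g=\|Ax-Ay\|$ we have $g\le12Mt$ and $\langle Ax-Ay,x-y\rangle\ge g^2/M^2$. Since $(12Mt)^{1/\nu-1}=M^{-2}$, (3.21) holds. For small $\varepsilon$, Proposition 3.7 in case (A2) gives $\mathcal N_A(\varepsilon)\ge M^2R^2/(144\varepsilon)$, which has the required order. □

## 4. Application

We conclude with the efficiency of Algorithm 1.1 itself. We take

$$x_0=0,\qquad\Omega=\Omega_n=E,\qquad r_n=1,\qquad e_n=0,\qquad\varepsilon_n=0.\tag{4.1}$$

Its worst residual already occurs when a linear function is minimized over a segment in $\mathbb R^3$.

**Theorem 4.1.** *Consider Algorithm 1.1 under (4.1). Let $\omega$ be a modulus and $t>0$.*

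(a) *If $A\in\mathcal A(\omega)$ and $T\in\mathcal M_R$, then $\|v_n\|\ge\kappa(t)$ for at most $R^2\kappa(t)^2/t^4$ indices $n$.*

(b) *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that $\dim E\ge3$, $\omega(t)\ge3C_1t$, and $\kappa(t)\le R/40$. Then there are $A\in\mathcal A(\omega)$ and a subdifferential $T\in\mathcal M_R$ such that, for all $n\le c_1R^2\kappa(t)^2/t^4$,*

$$\|v_n\|\ge c_1\kappa(t),\qquad\Gamma_T\ge tR/3\ \text{ on }\operatorname{conv}\{x_0,y_0,\dots,x_n,y_n\}.\tag{4.2}$$

*Proof.* (a) By monotonicity and induction, the zeros of $T$ lie in every $H_n\cap W_n$. Hence $\|x_n\|\le R$, and (3.4) holds. If $\|v_n\|\ge\kappa(t)$, then $s=\|x_n-y_n\|\ge t$. Since $x_{n+1}\in H_n$,

$$\|x_{n+1}-x_n\|\ge\frac{\langle v_n,x_n-y_n\rangle}{\|v_n\|}\ge\frac{s^2}{\kappa(s)}\ge\frac{t^2}{\kappa(t)}.$$

The assertion follows from (3.4).

(b) It suffices to treat $E=\mathbb R\times\mathbb C$, since in a larger space we can compose $A$ with the projection onto this subspace. On $\mathbb C$, put $Y=\nabla\psi+(i-1)\pi$. This map is bounded and Lipschitz, it is monotone by (3.8), and $Y\zeta=i\zeta$ for $|\zeta|\le2$. For $M\ge1$, define

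$$A(s,\zeta)=\big(0,MtY(\zeta/t)\big)-\min\{t,(t-s-\operatorname{Re}\zeta)_+\}\,(1,1).\tag{4.3}$$

This is a sum of two monotone maps, and $\|Ax-Ax'\|\le C_1M\min\{\|x-x'\|,t\}$ with an absolute $C_1\ge1$. Take $M=\omega(t)/(C_1t)\ge3$, so that $A\in\mathcal A(\omega)$. Put

$$l=R/4\ge10t,\qquad T=(-t,0)+N_{[l,R]\times\{0\}}.$$

The first step gives $y_0=(l,0)$, $v_0=-(l+t,t)$, and

$$x_1=\theta_0\,(l+t,t),\qquad\theta_0=\frac{l(l+t)}{(l+t)^2+t^2}\in\Big[\frac{l-t}{l+t},1\Big].$$

Thus $\|x_1\|\le R/4$, and $x_1=(s,\zeta)$ satisfies

$$s\ge l-t\ge9t,\qquad t/2\le|\zeta|\le t.\tag{4.4}$$

Suppose that $x_n=(s,\zeta)$ satisfies (4.4) and that $\|x_n\|\le R/2$. Write $\rho=|\zeta|$. Then $y_n=(s+t,0)$ and $v_n=(-t,(1+iM)\zeta)$. The component of $v_n$ orthogonal to $x_n$ is

$$d=v_n+px_n=\big(-\vartheta,(1+p+iM)\zeta\big),$$

where

$$p=\frac{ts-\rho^2}{s^2+\rho^2}\in\Big(0,\frac19\Big],\qquad\vartheta=\frac{\rho^2(s+t)}{s^2+\rho^2}\in\Big(0,\frac\rho8\Big].$$

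Put $\lambda=(t^2+\rho^2)/\|d\|^2\le5/(1+M^2)\le1/2$. The point $x'=x_n-\lambda d$ lies on the boundaries of both $H_n$ and $W_n$. Moreover, $-x'=(1-\lambda p)(-x_n)+\lambda v_n$ is a nonnegative combination of their outer normals. Hence $x_{n+1}=x'$.

Writing $x'=(s',\zeta')$, we have $s'\ge s$ and

$$|\zeta'|^2=\rho^2-2\lambda(1+p)\rho^2+\lambda^2(\|d\|^2-\vartheta^2)=(1-\lambda\theta)\rho^2+\lambda t^2,$$

where $\theta=1+2p+\lambda\vartheta^2/\rho^2\in[1,2]$. This is a convex combination of $\rho^2$ and $t^2/\theta$, so (4.4) persists. Also

$$\|x_{n+1}\|^2=\|x_n\|^2+\lambda(t^2+\rho^2)\le\|x_n\|^2+10t^2/M^2.$$

By induction, (4.4) and $\|x_n\|\le R/2$ hold for $1\le n\le M^2R^2/(60t^2)$. For these $n$ we have $\|v_n\|\ge Mt/2$. The same bound holds for $n=0$, because $\|v_0\|\ge R/4$.

All the corresponding points $x_n,y_n$ have first coordinate at most $2R/3$. Testing (2.1) with $z=(R,0)$ and $u=(-t,0)$ gives the gap bound in (4.2). Since $Mt\ge\kappa(t)/(2C_1)$, the proof is complete. □

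Take $\omega(s)=s^\nu$ with $0<\nu<1$, and fix $R$. Choosing $t$ of order $\delta^{1/\nu}$ shows that, under (4.1) and for $\dim E\ge3$, the worst-case cost of reaching $\|v_n\|<\delta$ is $\Theta(\delta^{-(4/\nu-2)})$. Choosing $t=4\varepsilon/R$ shows that at least order $\varepsilon^{-(4-2\nu)}$ steps can be needed to reach gap $\varepsilon$, however the iterates are averaged. Algorithm 3.1 needs only $O(\varepsilon^{-(2-\nu)})$.

*Remark 4.2.* The exponent $4-2\nu$ is proved only as a lower bound. The lower bounds of Section 3 concern general maximal monotone $T$. We have not determined the optimal cost when $T$ is restricted to subdifferentials, or when $E$ is a non-Hilbert Banach space.
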